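# THE PRICE OF AN UNKNOWN HORIZON IN EX-POST MAX-MIN FAIRNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study ex-post max-min fairness in finite communicating MDPs with vector rewards, when the agent knows the model but not the horizon. The Online-ReOpt algorithm guarantees cumulative regret $O(T^{2/3})$ against the fluid benchmark. We ask which exponent of $T$ is optimal on a fixed instance, over all randomized anytime policies and with instance-dependent constants. We prove that it is $1/2$, $1/3$, or at most $1/4$, and we give linear conditions that tell the three cases apart. The threshold $1/4$ is sharp: every number in $(2/9,1/4]$ is the optimal exponent of an instance with at most five states and four reward types. Finally, for every $j\ge2$ we construct a deterministic instance on which randomization lowers the exponent from at least $1/(j+1)$ to $2^{-j}$. In all our examples, an agent who is told the horizon has bounded cumulative regret.

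## 1 INTRODUCTION

An agent who collects several types of reward is *ex-post max-min fair* if it maximizes the expectation of its smallest total. Anonymous (n.d.) study this objective in Markov decision processes (MDPs). In their motivating example, a policy that switches once, at time $T/2$, is essentially optimal, but it needs to know $T$. They therefore design an anytime algorithm, Online-ReOpt. If its scalar oracle converges at rate $1/T$, its cumulative regret is $O(T^{2/3})$.

In this work, we ask how far an anytime policy can improve on this bound for a fixed communicating instance.

Our first result is a trichotomy (Theorem 1): the optimal exponent is $1/2$, $1/3$, or at most $1/4$. The lower bounds hold for every policy, whatever oracle or knowledge of the model it has. The upper bounds hold up to logarithmic factors. One might expect the pattern to continue with $1/5, 1/6,\dots$, but our second result shows that it stops exactly at $1/4$. Every exponent in $(2/9,1/4)$ occurs (Theorem 2).

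Our third result concerns randomization. Anonymous (n.d.) show that randomizing over policies can ruin ex-post fairness. We show that randomizing the *timing* of a policy can be indispensable, even in a deterministic MDP (Theorem 3).

Our upper bounds use the model and have instance-dependent constants, whereas Online-ReOpt needs only an oracle. We do not determine all the exponents that occur in $[0,2/9]$.

## 2 RELATED WORKS

The closest lower bound for our objective is Claim 3.1 of Cheung (2019). It gives a star-shaped instance in which the cost of switching competes with the imbalance of rewards, and it yields the exponent $1/2$. Mutti et al. (2022) and Santos et al. (2024) study the mismatch between single-trajectory and expected utilities. Mannor & Perchet (2013) separate fast and slow rates of approachability in repeated games. With a known horizon, Balseiro & Xia (2022) obtain bounded regret in fair allocation, and Besbes et al. (2022) obtain a continuum of rates from the shape of a continuous type distribution. Our continuum arises with finitely many outcomes.

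A related question is studied for vector addition systems with states: starting with all counters at $\Delta$, how long can they all be kept nonnegative? For strongly connected systems, a polynomial answer always has an integer degree (Zuleger, 2020), and Ajdarów (2025) extends this to MDPs. We borrow from these works the idea of balancing counters separately on nested components. They control the worst deficit along a trajectory, while regret is the *expected* deficit at each time. Theorems 2 and 3 show that the two criteria have different answers.

The cube-root law for resetting a random walk at a fixed cost goes back to Miller & Orr (1966). It is also known that controlling the variance of a martingale changes its return behavior (Peres et al., 2013; Gurel-Gurevich et al., 2013). The function in Appendix C.1 is a fundamental solution in the sense of Armstrong et al. (2011).

## 3 MODEL

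**Set up.** An instance has a finite state space $\mathcal S$, an initial state, and a finite set $\mathcal P$ of state-action *pairs* $e=(s,a)$. Playing $e$ yields a next state $s'\sim p(\cdot\mid e)$ and a reward $U(e)\in[-1,1]^K$, which may be correlated. The instance is *communicating*: every state can be reached from every other under some policy. Constants $c,C>0$ may depend on the instance, and $\tilde O$ also hides powers of the logarithm of the horizon.

**Dynamics.** A policy may use the model, the history and private randomness. It runs forever and is not given a horizon. Let $S_t$ be the total reward of the first $t$ steps, and $N_t(H)$ the number of these steps that play a pair in $H$. We write $S(I)$ and $N_I(H)$ for the same quantities over an interval $I$. A subscript $J\subseteq\{1,\dots,K\}$ restricts a vector to the coordinates in $J$.

**Objective.** The agent wants $\mathbb E[\min_kS_{t,k}]$ to be large for every $t$.

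### 3.1 REGRET

A *signed flow* is a vector $x\in\mathbb R^{\mathcal P}$ with
$$\sum_a x(s,a)=\sum_e p(s\mid e)\,x(e)\qquad\text{for all }s\in\mathcal S. \tag{1}$$
It is a *flow* if $x\ge0$, and its *mass* is then $\sum_ex(e)$. The fluid benchmark $\mathrm{opt}$ is the maximum of $\min_k\sum_ex(e)\mathbb E[U_k(e)]$ over flows of mass one. The cumulative regret is
$$R_t=t\cdot\mathrm{opt}-\mathbb E[\min_kS_{t,k}],$$
which is $t$ times the regret of Anonymous (n.d.).

The *exponent* of an instance is the infimum of the $\gamma\ge0$ for which some policy has $R_T=O(T^\gamma)$. An instance *forces* $T^\gamma$ if there is $c>0$ such that, for all large $T$, every policy has $\max_{t\le T}R_t\ge cT^\gamma$. Its exponent is then at least $\gamma$.

**Normalization.** By linear programming duality, there are a probability vector $\vartheta$ and a function $h_0:\mathcal S\to\mathbb R$ with
$$\mathbb E[\vartheta^\top U(e)+h_0(s')]-h_0(s)\le\mathrm{opt}\qquad\text{for all }e=(s,a).$$
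Let $\eta$ be $\vartheta^\top U(e)+h_0(s')$ minus its mean, and replace $U$ by $U-(\mathrm{opt}+\eta)\mathbf 1$. This leaves every $R_t$ unchanged and keeps the rewards bounded. Afterwards $\mathrm{opt}=0$ and $\vartheta^\top S_t\le C$ surely. Hence the *shortfall* $L_t=\max\{0,-\min_kS_{t,k}\}$ satisfies
$$|R_t-\mathbb E L_t|\le C. \tag{2}$$
We use normalized rewards from now on, and put $u(x)=\sum_ex(e)\mathbb E[U(e)]$. A flow is *fair* if $u(x)\ge0$, and *$J$-balanced* if $u_J(x)=0$.

### 3.2 COMPARISON BETWEEN KNOWN AND UNKNOWN HORIZONS

Consider a hub and two leaves, modeled on the example of Anonymous (n.d.). The leaves have loops with rewards $(1,-1)$ and $(-1,1)$. A move between the hub and a leaf pays $(-1,-1)$.

If $T$ is known, spending half the time at each leaf gives $R_T=O(1)$. If not, keeping the imbalance below $\Delta$ takes about $T/\Delta$ moves, which suggests regret $T^{1/2}$. Now add a loop at the hub with reward $(\xi,-\xi)$, where $\xi$ is a fair sign. The imbalance then takes about $\Delta^2$ steps to reach $\Delta$, which suggests $T^{1/3}$. Theorem 1 confirms both guesses and identifies all instances with these exponents.

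## 4 NESTED-REPAIR ALGORITHM

**Components.** The support $H$ of a flow splits into the connected components of its transition graph. By (1), each component is closed and strongly connected. The restriction $x|_{\mathcal C}$ of a flow supported in $H$ to a component $\mathcal C$ is again a flow. We say that $x$ is $J$-balanced *on* $\mathcal C$ if $u_J(x|_{\mathcal C})=0$.

**Invariants.** For $y\in\mathbb R^K$ and $h:\mathcal S\to\mathbb R$, define
$$\Phi_{y,h}(e)=y^\top U(e)+h(s')-h(s),\qquad \phi_{y,h}(e)=\mathbb E[\Phi_{y,h}(e)].$$
For a set $H$ of pairs and a set $J$ of coordinates, let
$$W(H,J)=\{u_J(x):x\text{ is a signed flow supported in }H\}.$$
An *invariant* of $(H,J)$ is a pair $(y,h)$ with $y$ supported in $J$ and $\phi_{y,h}=0$ on $H$. By linear algebra, the vectors $y$ that occur form the orthogonal complement of $W(H,J)$ in $\mathbb R^J$.

Let $\mathrm{quiet}(H,J)$ be the set of $e\in H$ such that $\Phi_{y,h}(e)=0$ almost surely for every invariant. These are the pairs whose noise lies in directions that $H$ can correct.

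**The hierarchy.** We define the following sets.

1. $F$ is the union of the supports of fair flows, and $B$ is the set of coordinates in which every fair flow has zero reward. The components of $F$ are called *regions*. Put $E=\mathrm{quiet}(F,B)$.
2. $F'\subseteq F$ and $B'\supseteq B$ are defined in the same way from the fair flows supported in $E$.
3. For a region $\mathcal D$, $G_{\mathcal D}$ is the union of the supports of the $B$-balanced flows supported in $F'\cap\mathcal D$. Put $G=\bigcup_{\mathcal D}G_{\mathcal D}$ and $E'=\bigcup_{\mathcal D}\mathrm{quiet}(G_{\mathcal D},B)$.

By summing flows, we obtain fair flows $x^F$ and $x^{F'}$ with supports $F$ and $F'$, whose rewards are positive exactly outside $B$ and $B'$ respectively. Likewise, $G_{\mathcal D}$ is the support of a $B$-balanced flow. The classification uses two conditions, of which the second implies the first.

> **(C1)** Some nonzero fair flow is supported in $E$ and is $B$-balanced on every region.
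>
> **(C2)** Some nonzero fair flow is supported in $E'$, is $B$-balanced on every component of $G$, and is $B'$-balanced on every region.

Given the first two moments of the outcomes, both can be tested with polynomially many linear programs and linear systems.

**Primitives.** To *travel* is to follow a fixed stationary policy that reaches a target state almost surely. To travel *inside* a component is to do so using only its pairs.

A *cycle* is the stationary distribution of a deterministic stationary policy on one of its recurrent classes. Every flow is a nonnegative combination $\sum_i\lambda_ix^i$ of at most $|\mathcal P|$ cycles within its support. Indeed, choose one supported action at each supported state, subtract the largest possible multiple of a resulting cycle, and repeat. To *execute* the flow, travel to each class in turn and follow its policy for $\lfloor\lambda_i\rfloor$ steps.

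Suppose that $H$ is the support of a $J$-balanced flow, and let $w\in W(H,J)$. Choose a signed flow on $H$ with $u_J=-w$, linearly in $w$, and add $C\|w\|$ times the balanced flow. The result is a flow of mass $O(\|w\|)$. Executing it is called *cancelling $w$ with $H$*.

Algorithm 1 displays our schedule under (C2). It uses the subspace $W''=\{w\in W(F',B'):w_B=0\}$.

**Algorithm 1** Nested-Repair, with scale $\Delta$ and a witness $x$ of (C2) of mass one

Repeat the following *round* $\Delta$ times.

1. For each region $\mathcal D$ with $G_{\mathcal D}\neq\emptyset$, travel to $\mathcal D$ and repeat the following *block* $\Delta$ times, travelling only inside $\mathcal D$.
   - For each component $\mathcal C$ of $G_{\mathcal D}$, travel to $\mathcal C$. Then execute the flow $\Delta x|_{\mathcal C}$ a total of $\Delta$ times, travelling only inside $\mathcal C$.
   - *Local repair:* cancel with $G_{\mathcal D}$ the projection onto $W(G_{\mathcal D},B)$ of the $B$-reward collected since this arrival at $\mathcal D$.
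2. *Large repair:* cancel with $F'$ the projection of $S_{B'}$ onto $W''$.
3. *Small repair:* cancel with $F$ the projection of $S_B$ onto $W(F,B)$.

The schedule is preceded by a preparation that builds a surplus in the coordinates outside $B$. It is restarted with growing $\Delta$ after epochs of random length. Appendix A gives both details.

### 4.1 THEORETICAL GUARANTEES

**Theorem 1** *Consider a finite communicating instance.*

*(a) If (C1) fails, the instance forces $T^{1/2}$, and some policy has $R_T=\tilde O(T^{1/2})$.*

*(b) If (C1) holds and (C2) fails, the instance forces $T^{1/3}$, and some policy has $R_T=\tilde O(T^{1/3})$.*

*(c) If (C2) holds, some policy has $R_T=\tilde O(T^{1/4})$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. Informally, a policy with expected shortfall $\Delta$ can leave $F$ about $\Delta$ times and leave $E$ about $\Delta^2$ times. It can typically store only about $\Delta$ in the coordinates $B$. The conditions describe the flows that can run for $\Delta^3$ and $\Delta^4$ steps on these budgets.

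In both examples of Section 3.2, every loop is a region, $B=\{1,2\}$, and $E=F$. In the first, neither loop is balanced, so (a) applies. In the second, the hub loop witnesses (C1). It is the only pair in $G$, and $W(G,B)=\{0\}$, so its noise gives $E'=\emptyset$. Thus (b) applies.

## 5 CONSTRUCTIONS

### 5.1 A CONTINUUM OF EXPONENTS

Fix $\alpha\in(0,1)$, and put $\omega=\pi/(4-2\alpha)$ and $\kappa=\tan\omega>1$. Let $\xi,\xi'$ be independent fair signs, drawn afresh at each step, and put $\zeta^1=(\xi,\xi'/\kappa)$ and $\zeta^2=(\xi/\kappa,\xi')$.

The instance has a hub, which is the initial state, and four leaves. A loop with *increment* $(x,z)\in\mathbb R\times\mathbb R^2$ pays $\frac13(x,z_1,z_2,-x-z_1-z_2)$.

- At the hub, loop $a$ has increment $(\xi,0)$, and four loops $b^{\pm,i}$ have increments $(\pm1,\zeta^i)$ for $i=1,2$.
- Each leaf has one loop. Their increments are $(0,\pm\mathbf e_1)$ and $(0,\pm\mathbf e_2)$.
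- A move between the hub and a leaf pays $-\mathbf 1$.

**Theorem 2** *Let $\gamma=(3-\alpha)/(12-3\alpha)$, which ranges over $(2/9,1/4)$. This instance forces $T^\gamma$, and some policy has $R_T=O(T^\gamma)$. If $T$ is known, $R_T=O(1)$ is achievable.*

Theorem 2 is proved in Appendix C. Let $(X,Z)$ be the sum of the increments. Correcting $X$ makes $Z$ wander, and resetting $Z$ at the leaves costs moves. The agent can instead keep playing the $b$-loops in the hope that $Z$ returns by itself. This risks a large shortfall, but only for a small fraction of the time. The parameter $\alpha$ governs the chance of success.

### 5.2 THE VALUE OF RANDOMIZATION

Fix $j\ge1$. The states are $p_i^\pm$ for $1\le i\le j$. Rewards have the form $(x_1,\dots,x_j,-\sum_ix_i,c_1,\dots,c_{j-1})$, with unspecified entries zero. We think of $c_i$ as fuel.

- The loop at $p_i^\pm$ has $x_i=\pm1$, and also $c_{i-1}=1$ if $i\ge2$.
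- For $i<j$, a move between $p_i^+$ and $p_i^-$ has $c_i=-1$.
- Every other move between distinct states is allowed, and pays $-\mathbf 1$ in place of the form above.

**Theorem 3** *This deterministic instance, with $2j$ states and $K=2j$, forces $T^{2^{-j}}$, and some randomized policy has $R_T=O(T^{2^{-j}})$. Every deterministic policy has $\max_{t\le T}R_t\ge cT^{1/(j+1)}$ for all large $T$. If $T$ is known, $R_T=O(1)$ is achievable.*

Theorem 3 is proved in Appendix D. The case $j=2$ gives the exponent $1/4$. Online-ReOpt is deterministic whenever its oracle and the returned policies are. For $j\ge2$, no deterministic choice of learning rates or episode lengths then makes it optimal on this instance.

## REFERENCES

M. Ajdarów. Efficient analysis of polynomial asymptotic estimates for VASS MDPs. arXiv preprint, 2025.

Anonymous. Reinforcement learning with ex-post max-min fairness. Manuscript under review, n.d.

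S. Armstrong, B. Sirakov, and C. Smart. Fundamental solutions of homogeneous fully nonlinear elliptic equations. *Comm. Pure Appl. Math.*, 2011.

S. Balseiro and S. Xia. Uniformly bounded regret in dynamic fair allocation. arXiv:2205.12447, 2022.

O. Besbes, Y. Kanoria, and A. Kumar. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078, 2022.

D. Burkholder. Martingale transforms. *Ann. Math. Statist.*, 1966.

W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466, 2019.

O. Gurel-Gurevich, Y. Peres, and O. Zeitouni. Localization for controlled random walks and martingales. arXiv:1309.4512, 2013.

S. Mannor and V. Perchet. Approachability, fast and slow. In *COLT*, 2013.

M. Miller and D. Orr. A model of the demand for money by firms. *Quart. J. Econ.*, 1966.

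M. Mutti, R. De Santi, P. De Bartolomeis, and M. Restelli. Challenging common assumptions in convex reinforcement learning. arXiv:2202.01511, 2022.

Y. Peres, S. Popov, and P. Sousi. On recurrence and transience of self-interacting random walks. *Bull. Braz. Math. Soc.*, 2013.

P. Santos, A. Sardinha, and F. Melo. The number of trials matters in infinite-horizon general-utility Markov decision processes. arXiv:2409.15128, 2024.

A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, 1956.

F. Zuleger. The polynomial complexity of vector addition systems with states. In *FoSSaCS*, 2020.

## A PROOF OF THE UPPER BOUNDS IN THEOREM 1

### A.1 RANDOM EPOCHS

Let $A(n)=\max_s\inf_\pi\frac1n\sum_{t\le n}\mathbb E_s^\pi L_t$, where $s$ is the starting state and $\pi$ may depend on $n$.

**Lemma 1** *If $A(n)=O(n^\gamma\log^bn)$ with $\gamma>0$ and $b\ge0$, then some anytime policy has $R_T=O(T^\gamma\log^bT)$.*

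*Proof.* Draw the length of epoch $i\ge1$ uniformly from $\{2^{i-1}+1,\dots,2^i\}$, independently of everything else. In that epoch, run a policy whose average expected shortfall over $2^i$ steps is at most $A_i=A(2^i)+1$.

The shortfall is subadditive over epochs. A complete epoch contributes at most $2A_i$ in expectation. For $i\ge2$, the start time of epoch $i$ takes any given value with probability at most $2^{2-i}$. Summing over its start time and starting state, its expected contribution as the epoch in progress at time $T$ is at most
$$2^{2-i}\sum_s\sum_{t\le2^i}\mathbb E_sL_t\le4|\mathcal S|A_i.$$
Only epochs with $2^{i-2}\le T$ can have started. Sum over them and apply (2). ∎

### A.2 CONCENTRATION

Fix a large $n$ and $m\in\{2,3,4\}$. Take $\Delta=\lceil Cn^{1/m}\rceil$, with $C$ large enough that the schedule below lasts at least $n$ steps. With probability at least $1-1/n$, the following hold throughout the first $n$ steps.

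- **(P1)** Each travel takes $\tilde O(1)$ steps.
- **(P2)** If an interval $I$ of length $\ell$ consists of $q$ executions and travels, then $S(I)$ is the sum of $u(x)$ over the executed flows, plus $\tilde O(q+\sqrt\ell)$.
- **(P3)** For every interval $I$ and every $(H,J)$,
$$\operatorname{dist}\big(S_J(I),W(H,J)\big)=\tilde O\Big(1+N_I(H^c)+\sqrt{N_I(H\setminus\mathrm{quiet}(H,J))}\Big).$$

Property (P1) holds because hitting times have geometric tails.

For (P2), the Poisson equation on a recurrent class writes the reward of each step as the mean reward of the cycle, plus a telescoping term, plus a bounded martingale difference. Apply Azuma's inequality and a union bound over intervals.

For (P3), take a basis of the invariants. The sum of $\Phi_{y,h}$ over $I$ is $y^\top S(I)+O(1)$. A quiet step contributes zero, and a step outside $H$ contributes $O(1)$. The remaining steps contribute bounded martingale differences. Enumerate those steps and apply the same inequality and union bound.

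Always $L_t\le Cn$. By Lemma 1, it therefore suffices to prove
$$\sum_{t\le n}L_t=\tilde O(\Delta^{m+1}) \tag{3}$$
under (P1)–(P3). We use repeatedly that an unfinished execution of mass $\mu$ changes $S$ by $\tilde O(1+\mu)$. By (P2), a finished repair of mass $\mu$ misses its target by $\tilde O(1+\sqrt\mu)$.

### A.3 PROVING (3) FOR $m=2$, AND FOR $m=3$ UNDER (C1)

For $m=2$, execute $\Delta x^F$ a total of $\Delta$ times. By (P2), $L_t=\tilde O(\Delta)$.

For $m=3$, let $x$ witness (C1), and perform $\Delta$ rounds. In each round, visit every region $\mathcal D$ and execute $\Delta x|_{\mathcal D}$ a total of $\Delta$ times, travelling inside $\mathcal D$. End the round with a small repair.

By (P2), a round changes $S_B$ by $\tilde O(\Delta)$ at all times before its repair. By induction, each repair has mass $\tilde O(\Delta)$ and leaves a projection of size at most $\Delta$. Hence $N(F^c)=\tilde O(\Delta)$ and $N(F\setminus E)=\tilde O(\Delta^2)$ in total. Property (P3) now gives $S_B=\tilde O(\Delta)$ throughout. Since $x$ is fair, (P2) shows that all other coordinates stay above $-\tilde O(\Delta^2)$.

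Precede this schedule by executing $\Lambda\Delta^2x^F$, where $\Lambda$ is a large enough power of $\log n$. The schedule measures $S$ from its own start, so its bounds do not depend on $\Lambda$. The preparation contributes $\tilde O(\Delta^4)$ to (3) and changes $S_B$ by $\tilde O(\Delta)$. Its surplus keeps the other coordinates nonnegative afterwards. This proves (3).

### A.4 PROVING (3) FOR $m=4$ UNDER (C2)

We first analyze Algorithm 1 with $S$ measured from its start.

**A visit to a region.** Before its repair, a block changes $S_B$ by $\tilde O(\Delta)$ at all times, because each $x|_{\mathcal C}$ is $B$-balanced. By induction, each local repair has mass $\tilde O(\Delta)$ and leaves a projection of size at most $\Delta$.

The visit therefore contains $\tilde O(\Delta)$ steps outside $G_{\mathcal D}$ and $\tilde O(\Delta^2)$ steps in $G_{\mathcal D}\setminus E'$. By (P3), it changes $S_B$ by $\tilde O(\Delta)$ at all times. Since $x|_{\mathcal D}$ is $B'$-balanced, (P2) shows that it changes $S_{B'}$ by $\tilde O(\Delta^2)$ at all times.

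**A round.** Let $\Pi$ and $\Pi''$ be the projections onto $W(F,B)$ and $W''$. Suppose that a round starts with
$$\|\Pi S_B\|\le\Delta,\qquad\|\Pi''S_{B'}\|\le\Delta^2. \tag{4}$$
The large repair then has mass $\tilde O(\Delta^2)$. It leaves $\Pi''S_{B'}=\tilde O(\Delta)$. Its flow is $B$-balanced, so its net effect on $S_B$ is $\tilde O(\Delta)$. The small repair thus has mass $\tilde O(\Delta)$, and it leaves $\Pi S_B=\tilde O(\sqrt\Delta)$ and $\Pi''S_{B'}=\tilde O(\Delta)$. Hence (4) holds at the start of every round.

**The whole schedule.** A round makes $O(1)$ unrestricted travels, $O(\Delta)$ other travels that may leave $F'$, and one small repair. In total,
$$N(F^c)=\tilde O(\Delta),\qquad N((F')^c)=\tilde O(\Delta^2).$$
Since $F'\subseteq E$, property (P3) gives, at all times,
$$\operatorname{dist}(S_B,W(F,B))=\tilde O(\Delta),\qquad \operatorname{dist}(S_{B'},W(F',B'))=\tilde O(\Delta^2).$$
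A vector $w\in\mathbb R^{B'}$ vanishes if $\Pi''w$, $w_B$ and $\operatorname{dist}(w,W(F',B'))$ all vanish. So $\|w\|$ is at most a constant times the sum of their sizes. Together with (4), this yields the first two statements below. The third follows from (P2), because $x$ is fair and all repairs together have mass $\tilde O(\Delta^3)$.

- $S_B=\tilde O(\Delta)$, except during the large repairs, which last $\tilde O(\Delta^3)$ steps in total.
- $S_{B'}=\tilde O(\Delta^2)$ at all times.
- Every coordinate stays above $-\tilde O(\Delta^3)$.

**Preparation.** Before Algorithm 1, execute $\Lambda\Delta^2x^{F'}$ a total of $\Delta$ times. Then make a small repair, which has mass $\tilde O(\Delta^{3/2})$, and execute $\Lambda\Delta^2x^F$.

This takes $\tilde O(\Delta^3)$ steps with shortfall $\tilde O(\Delta^2)$. By (P2) and (P3), it ends with $S_B=\tilde O(\Delta)$. It leaves at least $c\Lambda\Delta^2$ in each coordinate outside $B$, and at least $c\Lambda\Delta^3$ in each coordinate outside $B'$.

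For a large enough power $\Lambda$ of $\log n$, the coordinates outside $B$ then remain nonnegative. Thus $L_t=\tilde O(\Delta)$, apart from $\tilde O(\Delta^3)$ steps at which $L_t=\tilde O(\Delta^2)$. This proves (3). ∎

## B PROOF OF THE LOWER BOUNDS IN THEOREM 1

Let $m\in\{2,3\}$, and suppose that the instance does not force $T^{1/m}$. By (2), there is a sequence of horizons $T\to\infty$, policies, and numbers $\Delta$ such that
$$\max_{t\le T}\mathbb EL_t\le\Delta,\qquad T/\Delta^m\to\infty.$$
Enlarging $\Delta$, we may assume $\Delta\ge T^{1/4}$. Along a subsequence, $\mathbb EN_T(e)/T$ converges for every $e$, and the limit $\bar x$ is a fair flow of mass one. We show that $\bar x$ witnesses (C1) if $m=2$, and (C2) if $m=3$. The symbols $O_P$ and $o_P$ refer to convergence in probability along this sequence.

### B.1 CERTIFICATES

For $(y,h)$, let $M^{y,h}$ be the martingale with increments $\Phi_{y,h}-\phi_{y,h}$. Its increment over an interval $I$ is
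$$M^{y,h}(I)=y^\top S(I)-\sum_eN_I(e)\phi_{y,h}(e)+O(1). \tag{5}$$
We use the theorem of Tucker (1956): for every subspace $\mathcal V\subseteq\mathbb R^d$, there are nonnegative $a\in\mathcal V$ and $b\in\mathcal V^\perp$ such that all coordinates of $a+b$ are positive.

Fix a set $H$ of pairs. Let $H^*$ be the union of the supports of the fair flows in $H$, and $B^*$ the set of coordinates in which they all have zero reward. Apply the theorem to $\{(x,u(x)):x\text{ a signed flow on }H\}$, whose orthogonal complement consists of the vectors $(-\phi_{y,h}|_H,y)$. We obtain $y\ge0$, positive on $B^*$, and $h$ such that $\phi_{y,h}\le0$ on $H$, strictly outside $H^*$. By (5),
$$c\big(\|S_{t,B^*}\|+N_t((H^*)^c)\big)\le M^{y,h}_t+C\big(1+L_t+N_t(H^c)\big). \tag{6}$$

Next apply the theorem to the $B$-balanced signed flows on $F'\cap\mathcal D$. We obtain $y$ supported in $B$, and $h$, such that $\phi_{y,h}\le0$ on $F'\cap\mathcal D$, strictly outside $G_{\mathcal D}$. Therefore
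$$cN_I(G_{\mathcal D}^c)\le M^{y,h}(I)+C\big(1+\|S_B(I)\|+N_I((F'\cap\mathcal D)^c)\big). \tag{7}$$

Finally, stack the martingales of a basis of the invariants of $(H,J)$ into a vector martingale $M$, with predictable quadratic variation $\langle M\rangle$. By (5) and the definition of quiet pairs,
$$\|M(I)\|\le C\big(1+\|S_J(I)\|+N_I(H^c)\big),\qquad \langle M\rangle(I)\ge cN_I(H\setminus\mathrm{quiet}(H,J)). \tag{8}$$

### B.2 BUDGETS

Taking expectations in (6) with $H=\mathcal P$ gives
$$\mathbb E\|S_{t,B}\|+\mathbb EN_t(F^c)\le C\Delta\qquad(t\le T). \tag{9}$$
So the martingale in (8) for $(F,B)$ has $\mathbb E\|M_T\|\le C\Delta$.

We follow the weak-type argument of Burkholder (1966). For $\rho\ge1$, let $\sigma$ be the first time that $\|M\|\ge\rho$, capped at $T$. Since $\|M\|$ is a submartingale with bounded increments,
$$\Pr(\sigma<T)\le C\Delta/\rho,\qquad \mathbb E\langle M\rangle_\sigma=\mathbb E\|M_\sigma\|^2\le C\rho\Delta.$$
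Hence $\Pr(\langle M\rangle_T\ge\rho^2)\le C\Delta/\rho$. By (8) and (9),
$$N_T(E^c)=O_P(\Delta^2). \tag{10}$$
Now use (6) with $H=E$. Its martingale is $O_P(\sqrt T)=O_P(\Delta^2)$. Thus, uniformly in $t\le T$,
$$\|S_{t,B'}\|+N_t((F')^c)=O_P(\Delta^2). \tag{11}$$

### B.3 WINDOWS

A *window* $I$ is a random interval in $[1,T]$, independent of the trajectory, with a deterministic length $\ell\to\infty$ and with $\mathbb EN_I(e)/\ell\to\bar x(e)$ for all $e$. A uniformly placed interval of length $\ell=o(T)$, with $\ell\to\infty$, is a window. For such an interval, $N_T(H)=O_P(q)$ implies $N_I(H)=O_P(q\ell/T)$.

**Lemma 2** *Let $H$ be the support of a flow. Suppose that a window satisfies $\Pr(N_I(H^c)=0)\to1$ and $S_J(I)=o_P(\ell)$. Then $\bar x$ is $J$-balanced on every component of $H$.*

*Proof.* The sum $\sum_eN_I(e)\mathbb E[U_J(e)]$ differs from $S_J(I)$ by a martingale of order $\sqrt\ell$, so it is $o_P(\ell)$. If $N_I(H^c)=0$, all steps of $I$ lie in one component. The part of the sum belonging to a given component is then either zero or the whole sum. Divide by $\ell$ and take expectations, using boundedness. ∎

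### B.4 PROVING (C1) WHEN $m=2$

By (10), $\bar x$ is supported in $E$. Take a uniform window of length $\lceil\sqrt T\rceil$. Since $\Delta=o(\sqrt T)$, the bound (9) verifies the hypotheses of Lemma 2 for $(F,B)$. Hence $\bar x$ witnesses (C1).

### B.5 PROVING (C2) WHEN $m=3$

Put $\lambda=(T/\Delta^3)^{1/2}\to\infty$, and take a uniform window $I$ of length $\ell=\lceil\lambda\Delta^2\rceil$. By (9) and (11),
$$N_I(F^c)=O_P(1/\lambda),\quad N_I((F')^c)=O_P(\Delta/\lambda),\quad S_B(I)=O_P(\Delta),\quad S_{B'}(I)=O_P(\Delta^2).$$
By Lemma 2, $\bar x$ is $B'$-balanced on every region.

With probability tending to one, the window stays in the region $\mathcal D$ of its first state. Use (7) for that region. The region is known when the window starts, so the martingale increment still has mean zero. If the first state lies in no region, set the martingale to zero.

The last term in (7) is $O_P(\Delta)=o_P(\sqrt\ell)$. So the negative part of $M^{y,h}(I)/\sqrt\ell$ tends to zero in probability. This variable has mean zero and a bounded fourth moment, so it tends to zero in $L^1$. Returning to (7),
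$$N_I(G_{\mathcal D}^c)=o_P(\sqrt\ell). \tag{12}$$

By (12), the martingale in (8) for $(G_{\mathcal D},B)$ satisfies $M(I)=o_P(\sqrt\ell)$. Bounded fourth moments give $\mathbb E\langle M\rangle(I)=\mathbb E\|M(I)\|^2=o(\ell)$. Together, (8) and (12) show that $\bar x$ is supported in $E'$.

Finally, place an interval $I'$ of length $\ell'=\lceil\lambda^{1/4}\Delta\rceil$ uniformly inside $I$. It is again a window. By (12), $N_{I'}(G^c)=o_P(\ell'/\sqrt\ell)=o_P(1)$. By (9), $S_B(I')=o_P(\ell')$. Lemma 2 shows that $\bar x$ is $B$-balanced on every component of $G$. Thus (C2) holds, which completes the proof of Theorem 1. ∎

## C PROOF OF THEOREM 2

The coordinates of every reward sum to at most zero, and loop $a$ has mean zero. So $\mathrm{opt}=0$, and no normalization is needed. If $N_t$ counts the moves, then
$$L_t\asymp N_t+|X_t|+|Z_t|.$$
When $T$ is known, splitting the time between two opposite leaves gives $R_T=O(1)$. For the rest of the proof, put
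$$m=\frac1\gamma=4+\frac{\alpha}{3-\alpha},\qquad r=\Delta^{1+1/(3-\alpha)},\qquad\text{so that }\ r^{3-\alpha}=\Delta^{4-\alpha}.$$

### C.1 A FUNDAMENTAL SOLUTION

Define $\mathcal L_1=\frac12(\partial_{11}+\kappa^{-2}\partial_{22})$ and $\mathcal L_2=\frac12(\kappa^{-2}\partial_{11}+\partial_{22})$. By Taylor's theorem, the *drift* $\mathbb Eg(z+\zeta^i)-g(z)$ equals $\mathcal L_ig(z)$, up to a constant times the local Lipschitz constant of the Hessian of $g$.

On the sector $|z_2|\le z_1$, put $w=z_1+\mathrm i\kappa z_2$ and $f(z)=\operatorname{Re}w^\alpha$. Extend $f$ to the plane by sign changes and by exchanging the coordinates. On the sector we have $|\arg w|\le\omega$, where $\alpha\omega<\pi/2$ and $(2-\alpha)\omega=\pi/2$. Hence $f\asymp|z|^\alpha$, and
$$\partial_{11}f=\alpha(\alpha-1)\operatorname{Re}w^{\alpha-2}\le0,\qquad\partial_{22}f=-\kappa^2\partial_{11}f.$$
Both second derivatives vanish on the diagonal. At the point $(1,1)$ we also have $\partial_1f-\partial_2f=\alpha|w|^2\operatorname{Re}w^{\alpha-2}=0$, and homogeneity extends this along the diagonal.

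The pieces therefore join to a $C^2$ function away from the origin. Its Hessian has local Lipschitz constant $O(|z|^{\alpha-3})$. On the sector, $\mathcal L_1f=0\le\mathcal L_2f$. By symmetry and Euler's identity,
$$\min_i\mathcal L_if=0,\qquad|\nabla f|\ge c|z|^{\alpha-1}\qquad(z\ne0). \tag{13}$$

### C.2 THE UPPER BOUND

If $\mathcal L_if(z)=0$, then (13) gives $\mathcal L_i\sqrt f(z)\le-c|z|^{\alpha/2-2}$. This dominates the Taylor error $O(|z|^{\alpha-3})$ for large $|z|$. So there is $r_0\ge1$ such that, for $|z|>r_0$ and this choice of $i$, the function $f+\sqrt f$ has nonpositive drift and $|z|^3$ has drift at least $c|z|$.

Given $n$, take $\Delta=\lceil n^{1/m}\rceil$ and go to the hub. Repeat the following round, which starts with $|X|\le1$ and $|Z|\le r_0$.

1. Do the following $\Delta$ times: play $a$ for $\Delta^2$ steps, then return $X$ to zero using $b^{\pm,1}$.
2. While $r_0<|Z|<r$, play $b^{\pm,i}$ with $\mathcal L_if(Z)=0$, choosing the sign to keep $|X|\le1$.
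3. If $|Z|\ge r$, visit two leaves to make $|Z|\le1$, and return to the hub.

Step 1 lasts between $\Delta^3$ and $3\Delta^3$ steps and uses $O(\Delta^2)$ $b$-loops in expectation. By Doob's inequality, $\mathbb E\sup|Z|^2=O(\Delta^2)$ during this step. Its expected contribution to $\sum_t(|X_t|+|Z_t|)$ is thus $O(\Delta^4)$.

Let $\tau$ be the end of Step 2. Optional stopping for $f+\sqrt f$ gives $\mathbb E|Z_\tau|^\alpha\le C\Delta^\alpha$. So Step 3 occurs with probability at most $C(\Delta/r)^\alpha$.

If Step 2 is nonempty, then $|Z_\tau|\le r+2$. By the drift of $|z|^3$, its expected contribution to the sum is at most $Cr^{3-\alpha}\Delta^\alpha=C\Delta^4$. Step 3 contributes at most $C\,\mathbb E(1+|Z_\tau|)^2=O(\Delta^4)$.

At most $2\Delta^{m-3}$ rounds start by time $n$. Hence
$$\mathbb E\sum_{t\le n}(|X_t|+|Z_t|)=O(\Delta^{m+1}),\qquad \mathbb EN_n=O\big(\Delta^{m-3}(\Delta/r)^\alpha\big)=O(\Delta).$$
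Thus $A(n)=O(n^\gamma)$, and Lemma 1 gives the upper bound.

### C.3 THE LOWER BOUND

Suppose that $\mathbb E[N_t+|X_t|+|Z_t|]\le\epsilon\Delta$ for all $t\le T$, where $\epsilon$ is a small constant and $\Delta$ is large. The constants below do not depend on $\epsilon$. It suffices to prove $T\le C\Delta^m$, so we may assume $T\ge\Delta^4$.

A visit to a leaf changes a bounded function $g(X,Z)$ by at most $2\|g\|_\infty$, and so does the whole trajectory. Therefore
$$\mathbb E\sum_{\text{hub loops played}}(\text{drift of }g)\le C\Delta\|g\|_\infty. \tag{14}$$
Let $Q$ count the $b$-loops played while $|Z|\le3\Delta$. We bound $\mathbb EQ$ from both sides.

**Bounding $\mathbb EQ$ from below.** Take a smooth function $g_0(x,z)$ that equals $x^2$ on $\{|x|,|z|\le1\}$ and vanishes outside $\{|x|,|z|\le2\}$. Put $g(x,z)=\Delta^2g_0(x/\Delta,z/\Delta)$. Call a step *central* if it starts with $|X|,|Z|\le\Delta/2$.

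Under $a$, the drift of $g$ is $1$ at central steps and at least $-C$ otherwise. Under a $b$-loop, it is at least $-C\Delta$, and it is zero when $|Z|>3\Delta$.

In expectation, at most $2\epsilon T$ steps are not central. Each visit to a leaf contains $O(\Delta)$ central steps. So (14) gives
$$(1-C\epsilon)T\le C\Delta^3+C\Delta\,\mathbb EQ,\qquad\text{and hence}\qquad\mathbb EQ\ge cT/\Delta. \tag{15}$$

**Bounding $\mathbb EQ$ from above.** Choose $u_1<u_2$ such that $f<u_1$ on $\{|z|\le3\}$. Let $\theta$ be smooth, with $\theta=0$ below $u_1$, $\theta''>0$ on $(u_1,u_2)$, and $\theta'=1$ above $u_2$. By (13), $\mathcal L_i\theta(f)\ge0$ for both $i$, strictly on $\{u_1<f<u_2\}$.

Let $\psi$ be smooth, compactly supported in $\{f<u_2\}$, and equal to $|z|^2$ near $\{f\le u_1\}$. For small fixed $\delta>0$, the function $g_1=\theta(f)+\delta\psi$ has $\mathcal L_ig_1\ge0$ everywhere and $\mathcal L_ig_1\ge c$ on $\{|z|\le3\}$. Its Hessian is Lipschitz, and it equals $f$ plus a constant outside a ball.

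Take a smooth $\chi$ equal to $1$ on the unit disk and to $0$ outside the disk of radius $2$. Put
$$g(z)=\Delta^\alpha g_1(z/\Delta)\chi(z/r),\qquad\text{so that }\|g\|_\infty\le Cr^\alpha.$$
Loop $a$ does not change $g$. Under any $b$-loop, the drift of $g$ is at least
$$\begin{cases}c\Delta^{\alpha-2}&\text{if }|z|\le3\Delta,\\ -C\Delta^{\alpha-3}&\text{if }3\Delta<|z|\le r/2,\\ -Cr^{\alpha-2}&\text{if }|z|>r/2.\end{cases}$$
The last two bounds are both at least $-C\Delta^{\alpha-4}|z|$, because $r^{\alpha-3}=\Delta^{\alpha-4}$. Hence (14) gives
$$c\Delta^{\alpha-2}\,\mathbb EQ\le C\epsilon T\Delta^{\alpha-3}+C\Delta r^\alpha.$$
Insert (15) and take $\epsilon$ small. We obtain $T\le C\Delta^{4-\alpha}r^\alpha=C\Delta^m$. ∎

## D PROOF OF THEOREM 3

The first $j+1$ coordinates of every reward sum to at most zero, and equal use of the loops at $p_1^\pm$ has reward zero. So $\mathrm{opt}=0$, and $R_T=O(1)$ is achievable when $T$ is known.

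Let $X_t$ be the sum of the vectors $(x_1,\dots,x_j)$, and let $N_t$ count the moves that pay $-\mathbf 1$. Up to time $T$, let $Q_i$ count the loops at $p_i^\pm$, and for $i<j$ let $P_i$ count the moves between $p_i^+$ and $p_i^-$. Put $Q_{j+1}=P_j=0$. Then
$$L_t\ge N_t+c\|X_t\|,\qquad P_i\le Q_{i+1}+L_T,\qquad T=N_T+\sum_i(Q_i+P_i). \tag{16}$$
The loops at level $i$ form at most $P_i+N_T+1$ uninterrupted runs.

**Upper bound.** Let $\Delta$ be even and $n=\Delta^{2^j}$. Visit the levels in the order $j,j-1,\dots,1$. At level $i$, alternate between $p_i^+$ and $p_i^-$ for $n\Delta^{1-2^i}$ runs of $\Delta^{2^{i-1}}$ loops each.

The number of runs is even, so $X$ returns to zero. For $i<j$, this number equals the fuel earned at level $i+1$. For $i=j$, it equals $\Delta$. Thus $N_t=O(\Delta)$ and the fuel never runs out.

Each level contributes $O(n\Delta)$ to $\sum_tL_t$, and level $1$ lasts at least $n$ steps. Rounding $n$ up to the required form gives $A(n)=O(n^{2^{-j}})$ for all $n$. Lemma 1 applies.

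**Lower bound for all policies.** Suppose that $\mathbb EL_t\le\Delta$ for all $t\le T$, where $\Delta\ge1$. By Markov's inequality, some trajectory has $L_T\le3\Delta$ and $\sum_tL_t\le3T\Delta$.

During a run of length $\ell$, one coordinate of $X$ moves at unit speed. Hence $\ell^2\le1+C\sum_{t\in\text{run}}L_t$. The Cauchy–Schwarz inequality and (16) give
$$Q_i^2\le C(Q_{i+1}+\Delta)\,T\Delta.$$
By induction on $l$, we obtain $Q_{j+1-l}+\Delta\le C\Delta T^{1-2^{-l}}$. So (16) yields $T\le C\Delta T^{1-2^{-j}}$, that is, $\Delta\ge cT^{2^{-j}}$.

**Lower bound for deterministic policies.** The trajectory is now deterministic, so $L_t\le\Delta$ for all $t\le T$. Every run has length $O(\Delta)$, and (16) gives $Q_i\le C\Delta(Q_{i+1}+\Delta)$. Hence $T\le C\Delta^{j+1}$. ∎
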